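\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Multi-Stage Robust Multidimensional Chinese Remainder Theorem (MD-CRT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multidimensional Chinese remainder theorem (MD-CRT) recovers an integer vector from its vector remainders modulo several nonsingular integer matrices. Guo and Xia recently obtained a multi-stage robust version. It assumes that every group of moduli before the last stage meets a diagonal Hermite normal form condition, that the unknown vector lies in a prescribed range, and that the error bounds are below a quarter of certain lattice minimum distances. The vector can then be estimated to within the mean of the error bounds of the first-stage groups. The known proof combines the MD-CRT, the single-stage robust MD-CRT, and a lemma on the ranges of the intermediate stages. This paper gives a short constructive proof that invokes none of these results. One elementary step, repeated, makes the errors in a set of guesses all equal, and one floor identity removes the common error. For two stages, our estimate is exactly that of Guo and Xia. For more stages, it weights the first-stage groups equally, and an example shows that plain averaging at every stage can miss the bound. The proof also shows that the diagonal condition can be dropped if the range is replaced by another of the same size.
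\end{abstract}

\begin{IEEEkeywords}
Multidimensional Chinese remainder theorem (MD-CRT), multi-stage reconstruction, robustness, lattices, dynamic range.
\end{IEEEkeywords}

\section{Introduction}\label{s1}

The Chinese remainder theorem (CRT) determines an integer in a known range from its remainders, but a slightly wrong remainder can move the answer far away. The robust CRT uses common factors of the moduli to keep the reconstruction error as small as the remainder errors; see, e.g., \cite{WX}. Xiao, Xia, and Wang \cite{XXW} showed that larger errors can sometimes be tolerated if the moduli are grouped and processed in stages. Still in one dimension, Xu \cite{Xu} simplified the single-stage procedure, and Guo and Xia \cite{GX2} gave an exact robustness criterion together with a search decoder.

In the multidimensional CRT (MD-CRT), the unknown is an integer vector and the moduli are integer matrices \cite{MD1}. A single-stage robust version for general moduli was proved in \cite{MD2}. The main theorem of Guo and Xia \cite[Theorem~3]{GX}, whose two-stage case is \cite[Theorem~2]{GX}, carries the multi-stage method over to this setting. It has three hypotheses: a diagonal Hermite normal form condition on the groups before the last stage, a range condition on the unknown vector, and, for the $i$-th first-stage group, an error bound $\tau_i$ below the threshold of every group that its data reach. It concludes that the vector can be estimated with error at most the mean of the $\tau_i$.

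The only proof that we know is the one in \cite{GX}, which is written out for two stages. It is a cascade: each group estimates the remainder of the unknown vector modulo a least common right multiple (lcrm) of its members and hands this estimate to the next stage. Every group calls on the single-stage theorem of \cite{MD2}, which in turn calls on the MD-CRT of \cite{MD1}. One must also show that each intermediate range is a fundamental parallelepiped \cite[Lemma~4]{GX} and follow the errors of the intermediate estimates.

In this paper, we prove the theorem without estimating any intermediate remainder. For each modulus, we keep a guess of the lattice vector that was lost in taking the remainder. During the stages, we only try to make the guesses \emph{wrong by the same vector}. An error shared by several guesses automatically lies in the intersection of their lattices, and this lets us equalize the errors of two sets of guesses by a single rounding. When all the errors are equal, the range condition reveals their common value. Thus the proof consists of one three-line lemma and an induction. It has no intermediate ranges and no propagated estimation errors, and the single-stage error bound of \cite{MD2} comes out as a special case. All that remains of \cite[Lemma~4]{GX} is the identity $\lfloor\lfloor t\rfloor/d\rfloor=\lfloor t/d\rfloor$, used once.

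The elementary operations are not new. Rounding a difference of remainders to the lattice of a greatest common divisor is the basic step of \cite{WX,XXW,MD1,MD2}. Splitting the result between two lattices is the B\'ezout step by which two congruences are classically combined \cite{Ore,MD1}. Joining sets two at a time is familiar from Kruskal's algorithm \cite{Kruskal} and from phase unwrapping by merging groups of pixels \cite{Herraez}. Our contribution is to organize the multi-stage proof around the common error.

One point about the statement needs care. For two stages, we verify that our estimate equals the one in \cite{GX}. For more stages, \cite{GX} does not write out the final estimate. We prove the stated bound, under the stated hypotheses, for the estimate that weights the first-stage groups equally. If one instead takes a plain average at every stage, the bound can fail (Example~\ref{ex:weights}).

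The remaining sections are arranged as follows. Section~\ref{s2} fixes the notation. Section~\ref{s3}, which is independent of the rest, shortens the proof of the dynamic range theorem of \cite{GX}. Section~\ref{s4} proves the multi-stage theorem. Section~\ref{s5} compares our estimate with the cascade and treats arbitrary groupings, and Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

All matrices are nonsingular $D\times D$ integer matrices, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^D$, and $\lfloor\cdot\rfloor$ acts on each coordinate. We need only the following elementary facts.

\begin{enumerate}[leftmargin=1.3em]
\item \textbf{Lattices and rounding:}
Write $\mathcal L(\mathbf M)=\mathbf M\mathbb Z^D$, and let $\lambda(\Lambda)$ be the least norm of a nonzero vector of a lattice $\Lambda$. To \emph{round} a vector to $\Lambda$ is to take a closest point of $\Lambda$. If $\mathbf w\in\Lambda$ and $\|\mathbf e\|<\lambda(\Lambda)/2$, then $\mathbf w+\mathbf e$ rounds to $\mathbf w$, because every other point of $\Lambda$ is at distance at least $\lambda(\Lambda)-\|\mathbf e\|>\|\mathbf e\|$ from it.

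\item \textbf{Divisors and multiples:}
A matrix $\mathbf G$ is a left divisor of $\mathbf M$, and $\mathbf M$ a right multiple of $\mathbf G$, exactly when $\mathcal L(\mathbf M)\subseteq\mathcal L(\mathbf G)$. So a greatest common left divisor (gcld) generates the sum of the lattices involved, and an lcrm generates their intersection. Integer column reduction of $(\mathbf M\ \ \mathbf N)$ computes both. It also splits any given vector of $\mathcal L(\mathbf M)+\mathcal L(\mathbf N)$ into a part in each summand.

\item \textbf{Division with remainder:}
The fundamental parallelepiped of $\mathbf M$ is $\mathcal N(\mathbf M)=\mathbb Z^D\cap\mathbf M[0,1)^D$. Put
\[
Q_{\mathbf M}(\mathbf x)=\mathbf M\lfloor\mathbf M^{-1}\mathbf x\rfloor .
\]
The \emph{vector remainder} of $\mathbf x\in\mathbb Z^D$ is $\mathbf x-Q_{\mathbf M}(\mathbf x)$, the only point of $\mathbf x+\mathcal L(\mathbf M)$ in $\mathcal N(\mathbf M)$. Clearly,
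\begin{equation}\label{eq:shift}
Q_{\mathbf M}(\mathbf x-\mathbf h)=Q_{\mathbf M}(\mathbf x)-\mathbf h\quad\text{for }\mathbf h\in\mathcal L(\mathbf M).
\end{equation}

\item \textbf{Nested floors:}
For a positive integer $d$, both $\lfloor\lfloor t\rfloor/d\rfloor$ and $\lfloor t/d\rfloor$ are the largest integer $k$ with $kd\le t$. Hence, if $\mathbf D$ is diagonal with positive integer entries,
\begin{equation}\label{eq:floor}
Q_{\mathbf{MD}}(Q_{\mathbf M}(\mathbf x))=Q_{\mathbf{MD}}(\mathbf x).
\end{equation}
\end{enumerate}

\section{Dynamic Range of MD-CRT}\label{s3}

The dynamic range of a set of moduli is the absolute determinant of an lcrm, that is, the index in $\mathbb Z^D$ of the intersection of their lattices. The following proof uses the extremal moduli of \cite{GX} but none of the three lemmas used there.

\begin{prop}[{\cite[Theorem~1]{GX}}]
Let $q_1,\dots,q_k\in\{1,\dots,q\}$ be pairwise co-prime with the largest possible product. The maximum dynamic range of moduli with absolute determinants at most $q$ is $(q_1\cdots q_k)^D$.
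\end{prop}

\begin{proof}
Let $m=\mathrm{lcm}(1,\dots,q)$. Every product of pairwise co-prime integers in $\{1,\dots,q\}$ divides $m$, and the factorization of $m$ into powers of distinct primes is such a product. So $q_1\cdots q_k=m$.

If $|\det\mathbf M|\le q$, the order of $\mathbb Z^D/\mathcal L(\mathbf M)$ divides $m$, so $m\mathbb Z^D\subseteq\mathcal L(\mathbf M)$. The dynamic range is thus at most $m^D$. For the diagonal moduli with one diagonal entry $q_i$ and the others $1$, the lattices intersect in exactly $m\mathbb Z^D$.
\end{proof}

\section{Multi-Stage Robust MD-CRT}\label{s4}

Let $\mathbf M_1,\dots,\mathbf M_L$ be the moduli, not necessarily distinct, and let $\mathbf f\in\mathbb Z^D$ be unknown. Write
\[
\mathbf f=\mathbf M_a\mathbf n_a+\mathbf r_a,\qquad \mathbf M_a\mathbf n_a=Q_{\mathbf M_a}(\mathbf f),\qquad 1\le a\le L.
\]
We observe $\tilde{\mathbf r}_a=\mathbf r_a+\Delta\mathbf r_a$, where $\Delta\mathbf r_a\in\mathbb R^D$. The aim is to find every $\mathbf M_a\mathbf n_a$, since $\mathbf M_a\mathbf n_a+\tilde{\mathbf r}_a=\mathbf f+\Delta\mathbf r_a$.

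\subsection{Motivating Example}

Take $D=1$ and the moduli $180,220,486,513$ from \cite{XXW}. For $f=12345$, the multiples to be found are $12240$, $12320$, $12150$, $12312$. Suppose that the remainders $105,25,195,33$ are observed as $108,23,191,34$.

The first two moduli have greatest common divisor $20$, and $23-108$ rounds in $20\mathbb Z$ to $-80=2\cdot180-2\cdot220$. We therefore guess $360$ and $440$. Both guesses are too small by $11880$. Since this error is shared, it has to be a multiple of $\mathrm{lcm}(180,220)=1980$. Likewise, $34-191$ rounds in $27\mathbb Z$ to $-162=2916-3078$, and the guesses $2916$ and $3078$ share an error in $9234\mathbb Z$.

The two shared errors differ by an element of $1980\mathbb Z+9234\mathbb Z=18\mathbb Z$. Rounding $(2916+191)-(360+108)$ to this lattice gives $2646=6\cdot1980-9234$. Adding $6\cdot1980$ to the first two guesses and $9234$ to the last two makes all four errors equal. Here they are zero. Another splitting of $2646$ would leave a common multiple of all four moduli, which the range of $f$ would determine.

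\subsection{Aligning Two Sets of Guesses}

For each $a$, we keep a \emph{guess} $\mathbf y_a\in\mathcal L(\mathbf M_a)$. Its error, which we call its \emph{offset}, is the unknown vector $\mathbf h_a=\mathbf M_a\mathbf n_a-\mathbf y_a\in\mathcal L(\mathbf M_a)$. Thus
\begin{equation}\label{eq:guess}
\mathbf y_a+\tilde{\mathbf r}_a=\mathbf f-\mathbf h_a+\Delta\mathbf r_a .
\end{equation}
A nonempty set $A\subseteq\{1,\dots,L\}$ is \emph{aligned} if the offsets $\mathbf h_a$, $a\in A$, are all equal. Their common value then lies in
\[
\Lambda_A=\bigcap_{a\in A}\mathcal L(\mathbf M_a).
\]

\begin{lemma}\label{lm:align}
Let $A$ and $B$ be disjoint aligned sets, and let $a\in A$ and $b\in B$ satisfy
\[
\|\Delta\mathbf r_b-\Delta\mathbf r_a\|<\tfrac12\lambda(\Lambda_A+\Lambda_B).
\]
Round $(\mathbf y_b+\tilde{\mathbf r}_b)-(\mathbf y_a+\tilde{\mathbf r}_a)$ to $\Lambda_A+\Lambda_B$, and write the result in any way as $\mathbf u-\mathbf v$ with $\mathbf u\in\Lambda_A$ and $\mathbf v\in\Lambda_B$. Add $\mathbf u$ to all guesses in $A$ and $\mathbf v$ to all guesses in $B$, which keeps each guess in its lattice. Then $A\cup B$ is aligned.
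\end{lemma}

\begin{proof}
By \eqref{eq:guess}, the vector being rounded is $(\mathbf h_a-\mathbf h_b)+(\Delta\mathbf r_b-\Delta\mathbf r_a)$. Since $\mathbf h_a-\mathbf h_b\in\Lambda_A+\Lambda_B$, rounding gives $\mathbf u-\mathbf v=\mathbf h_a-\mathbf h_b$. So the new offsets $\mathbf h_a-\mathbf u$ on $A$ and $\mathbf h_b-\mathbf v$ on $B$ are equal.
\end{proof}

\subsection{Multi-Stage Robust Reconstruction}

We now recall the setting of \cite{GX}. An \emph{$S$-stage grouping} starts from the moduli $\mathbf M_1,\dots,\mathbf M_L$. At each stage, the current moduli are covered by nonempty groups, which may overlap. Each group has a distinguished member, its \emph{reference}, and outputs an lcrm of its members. The outputs are the moduli of the next stage. Stage $S$ has a single group, with reference $\mathbf P$ and output $\mathbf R$. The \emph{threshold} of a group $\mathcal G$ with reference $\mathbf N$ is
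\[
\delta(\mathcal G)=\tfrac14\min_{\mathbf N'}\lambda\big(\mathcal L(\mathbf N)+\mathcal L(\mathbf N')\big),
\]
where $\mathbf N'$ runs over the other members. It is $+\infty$ if there are none.

The grouping satisfies the \emph{diagonal condition} if every group before stage $S$ outputs $\mathbf{ND}$, where $\mathbf N$ is its reference and $\mathbf D$ is some diagonal matrix with positive integer entries. This is the Hermite normal form condition of \cite{GX}, together with the choice of lcrm made there.

The \emph{support} of $\mathbf M_a$ is $\{a\}$. The support of a group, and of its output, is the union of the supports of its members. A modulus with support $A$ therefore generates $\Lambda_A$, and $\mathbf R$ has support $\{1,\dots,L\}$. Let $\mathcal G_1,\dots,\mathcal G_K$ be the first-stage groups and $A_1,\dots,A_K$ their supports. We say that $\mathcal G_i$ \emph{reaches} itself and every group that receives its output, directly or through other groups.

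\begin{thm}[{\cite[Theorems~2 and~3]{GX}}]\label{th:main}
Fix an $S$-stage grouping that satisfies the diagonal condition, and let
\begin{equation}\label{eq:range}
\mathbf f\in\bigcup_{\mathbf k\in\mathcal N(\mathbf P^{-1}\mathbf R)}\big(\mathcal N(\mathbf P)+\mathbf P\mathbf k\big).
\end{equation}
Suppose that, for $1\le i\le K$ and all $a\in A_i$,
\begin{equation}\label{eq:errors}
\|\Delta\mathbf r_a\|\le\tau_i<\min\{\delta(\mathcal G):\mathcal G_i\text{ reaches }\mathcal G\}.
\end{equation}
Then all $\mathbf M_a\mathbf n_a$ can be computed exactly from the $\tilde{\mathbf r}_a$ with $L-1$ roundings, and
\begin{equation}\label{eq:est}
\tilde{\mathbf f}=\frac1K\sum_{i=1}^K\frac1{|A_i|}\sum_{a\in A_i}(\mathbf M_a\mathbf n_a+\tilde{\mathbf r}_a)
\end{equation}
satisfies $\|\tilde{\mathbf f}-\mathbf f\|\le\frac1K\sum_{i=1}^K\tau_i$.
\end{thm}

\begin{proof}
\emph{Step 1: Make all offsets equal.}
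Start with all guesses $\mathbf 0$ and with $\{1,\dots,L\}$ partitioned into singleton \emph{blocks}. We treat the groups stage by stage, merging blocks so that every block stays aligned and the support of every treated group lies in one block.

Let $\mathcal G$ be the next group, with reference $\mathbf N$. For each other member $\mathbf N'$ in turn, pick $a$ in the support of $\mathbf N$ and $b$ in the support of $\mathbf N'$. By induction, these supports lie in blocks $A$ and $B$. If $A=B$, do nothing. Otherwise, \eqref{eq:errors} and $\Lambda_A+\Lambda_B\subseteq\mathcal L(\mathbf N)+\mathcal L(\mathbf N')$ give
\[
\|\Delta\mathbf r_b-\Delta\mathbf r_a\|<2\delta(\mathcal G)\le\tfrac12\lambda(\Lambda_A+\Lambda_B),
\]
so Lemma~\ref{lm:align} merges $A$ and $B$ into an aligned block. This puts the support of $\mathcal G$ in one block. After the last group, $L-1$ merges have been made, and all offsets equal one vector $\mathbf h\in\mathcal L(\mathbf R)\subseteq\mathcal L(\mathbf P)$.

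\emph{Step 2: Find the common offset.}
Following references back from $\mathbf P$ to the first stage gives $\mathbf P=\mathbf M_c\mathbf D$ for an index $c$ and a positive diagonal integer matrix $\mathbf D$. Condition \eqref{eq:range} says that $\lfloor\mathbf P^{-1}\mathbf f\rfloor\in\mathcal N(\mathbf P^{-1}\mathbf R)$, that is, $Q_{\mathbf R}(Q_{\mathbf P}(\mathbf f))=\mathbf 0$. Since $\mathbf y_c=Q_{\mathbf M_c}(\mathbf f)-\mathbf h$, identities \eqref{eq:shift} and \eqref{eq:floor} give
\[
Q_{\mathbf R}(Q_{\mathbf P}(\mathbf y_c))=Q_{\mathbf R}(Q_{\mathbf P}(\mathbf f))-\mathbf h=-\mathbf h .
\]
So $\mathbf h$ is known, and with it every $\mathbf M_a\mathbf n_a=\mathbf y_a+\mathbf h$. Each summand $\mathbf M_a\mathbf n_a+\tilde{\mathbf r}_a$ in \eqref{eq:est} is $\mathbf f+\Delta\mathbf r_a$, and the bound follows from the triangle inequality.
\end{proof}

In the notation of \cite{GX}, $K=K_1$, $\mathbf P=\mathbf R^{(S-1)}_{l_0}$, and $\mathbf R=\mathbf R^{(S)}$. The thresholds in \eqref{eq:errors} are $\delta^{(1)}_i$, the $\delta^{(s)}_k$ with $k\in\phi^{(s)}(i)$, and $\delta$. There, $\mathbf P$ is chosen to maximize the last threshold, while the proof above allows any choice. The case $S=1$ is the single-stage sufficient condition of \cite{MD2}.

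\section{Comparison and Extension}\label{s5}

The proof of Theorem~\ref{th:main} does not depend on this section. Here we identify the output of the procedure in \cite{GX} and draw one further consequence of Lemma~\ref{lm:align}.

\subsection{Relation to the Cascade}

The cascade, defined in \cite{GX} for two stages, starts from the inputs $\tilde{\mathbf r}_a$. Consider a group with reference $\mathbf N_1$, other members $\mathbf N_2,\dots,\mathbf N_m$, output $\mathbf T$, and inputs $\mathbf t_1,\dots,\mathbf t_m$. The cascade rounds each $\mathbf t_j-\mathbf t_1$ to a point $\mathbf v_j$ of $\mathcal L(\mathbf N_1)+\mathcal L(\mathbf N_j)$. It then finds $\mathbf x\in\mathcal N(\mathbf T)$ with $\mathbf x-\mathbf v_j\in\mathcal L(\mathbf N_j)$ for all $j$, and passes on $\frac1m\sum_j(\mathbf x-\mathbf v_j+\mathbf t_j)$.

\begin{prop}\label{pr:cascade}
Under the hypotheses of Theorem~\ref{th:main}, the cascade returns the vector obtained by averaging the $\mathbf f+\Delta\mathbf r_a$ within each group, stage after stage. For $S=2$, this is the estimate \eqref{eq:est}.
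\end{prop}

\begin{proof}
Suppose that $\mathbf t_j=\mathbf f-Q_{\mathbf N_j}(\mathbf f)+\mathbf e_j$, where $\mathbf e_j$ is a convex combination of the errors on the support of $\mathbf N_j$. This holds at the first stage. By \eqref{eq:errors}, each $\|\mathbf e_j\|$ is below the threshold of the group, so $\mathbf v_j=Q_{\mathbf N_1}(\mathbf f)-Q_{\mathbf N_j}(\mathbf f)$. Thus $\mathbf x$ is the vector remainder of $Q_{\mathbf N_1}(\mathbf f)$ modulo $\mathbf T$, and the group passes on
\[
\mathbf f-Q_{\mathbf T}(Q_{\mathbf N_1}(\mathbf f))+\frac1m\sum_{j=1}^m\mathbf e_j .
\]
Before stage $S$, the subtracted term is $Q_{\mathbf T}(\mathbf f)$ by \eqref{eq:floor}, which continues the induction. At stage $S$, it is $\mathbf 0$ by \eqref{eq:range}.
\end{proof}

For $S\ge3$, repeated averaging need not weight the first-stage groups equally. Its error is at most $\max_i\tau_i$, but it can exceed the mean of the $\tau_i$.

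\begin{example}\label{ex:weights}
Let $D=1$ and $S=3$. Take the groups $\{60\},\{90\},\{150\}$ at the first stage, $\{60\},\{90,150\}$ at the second, and $\{60,450\}$ at the third. Both finite thresholds are $30/4$. Let $f=0$, and let the three errors and their bounds $\tau_i$ be $7,1,1$. All hypotheses of Theorem~\ref{th:main} hold, and the mean of the $\tau_i$ is $3$. The estimate \eqref{eq:est} is $3$, whereas repeated averaging gives $\frac12\big(7+\frac{1+1}2\big)=4$.
\end{example}

\subsection{Arbitrary Groupings}

Step~1 did not use the diagonal condition, and each merge used only one remainder from each block. Suppose that bounds $\|\Delta\mathbf r_a\|\le\epsilon_a$ are known, and call two nonempty index sets $A$ and $B$ \emph{compatible} if
\[
\min_{a\in A}\epsilon_a+\min_{b\in B}\epsilon_b<\tfrac12\lambda(\Lambda_A+\Lambda_B).
\]

\begin{cor}\label{cor}
Suppose that there is a grouping, with or without the diagonal condition, in which the support of each reference is compatible with the support of every other member of its group. Fix an index $c$ and an lcrm $\mathbf R$ of all the moduli. For each of the $|\det\mathbf R|$ integer vectors $\mathbf f$ with $Q_{\mathbf M_c}(\mathbf f)\in\mathcal N(\mathbf R)$, all $\mathbf M_a\mathbf n_a$ can be computed exactly, without knowledge of the grouping.
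\end{cor}

\begin{proof}
Start from zero guesses and singleton blocks. While two distinct blocks are compatible, merge them by Lemma~\ref{lm:align}, with $a$ and $b$ attaining the two minima. Enlarging $A$ or $B$ preserves compatibility. So when the process stops, two compatible sets cannot be contained in different blocks. By induction on the stages, the support of every group then lies in one block. Hence all offsets equal one $\mathbf h\in\mathcal L(\mathbf R)$, and \eqref{eq:shift} gives $Q_{\mathbf R}(\mathbf y_c)=-\mathbf h$.

The range consists of the vectors $\mathbf M_c\mathbf n+\mathbf r$ with $\mathbf n\in\mathcal N(\mathbf M_c^{-1}\mathbf R)$ and $\mathbf r\in\mathcal N(\mathbf M_c)$. Since $|\mathcal N(\mathbf M)|=|\det\mathbf M|$ for every $\mathbf M$, there are $|\det\mathbf R|$ of them.
\end{proof}

If \eqref{eq:errors} holds for some grouping, the compatibility hypothesis holds with $\epsilon_a=\min\{\tau_i:a\in A_i\}$. The choice of a best grouping is left open in \cite{GX}. Corollary~\ref{cor} does not find that grouping, but on its own range it tolerates all error bounds that \eqref{eq:errors} allows for any grouping. This range has the same size as \eqref{eq:range}, though it may have a different shape.

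\section{Conclusion}\label{s6}

We have proved the multi-stage robust MD-CRT of Guo and Xia under its original hypotheses and with its stated error bound. The proof equalizes the offsets of a set of guesses, two blocks at a time, and then reads the common offset from the range of the unknown vector. The resulting estimate weights the first-stage groups equally and agrees with the original one for two stages. The diagonal condition enters only in the last step, where it serves to fix the shape of the range.

\end{document}
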